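\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KL}{\mathcal{D}(p\|q)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Curing the Binary Tree under Uncertainty:\\
A Short Proof, and a Counterexample near the CutWidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An epidemic on a complete binary tree with $N$ nodes and {\sc CutWidth} $W$ is fought with a curing budget $r$, guided by noisy tests of information rate $\lambda$. Hoffmann and Caramanis state that the tree cannot be cured in polynomial expected time when $r=\OO(W^\alpha)$ and $\lambda=\OO(\log N\sqrt{\log r}/r)$. We give a short proof of this statement for all such budgets outside the window $0.9\log N<r<\log N(\log\log N)^{31}$. This covers $r=W^\alpha$ for every constant $\alpha$, and gives an expected curing time of at least $\exp(N^{0.09})$. Some exception is unavoidable, because the statement is false when $r$ is a large constant multiple of $W$. For such a budget, we exhibit a test of constant information rate, whose only errors are false positives, with which the tree can be cured in linear expected time.
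\end{abstract}

\section{Introduction}

Whoever fights a disease or a computer virus on a network has to decide where to spend limited resources, usually without knowing exactly which nodes are infected. When the infected nodes are known, a budget proportional to the {\sc CutWidth} of the graph, plus a logarithmic term, is enough on graphs of bounded degree \cite{DOT14}. It is natural to ask how much of this survives when observations are noisy.

Hoffmann and Caramanis \cite{HC} introduced a model for this question, and stated an impossibility result for the complete binary tree. Their result appears in two forms: for budgets $r=\OO(W^\alpha)$ in their Theorem 1, and for $r=W^\alpha$ in their Theorem 6, where it is proved. Here $W$ is the {\sc CutWidth} and $\alpha$ is any constant.

We give a short proof of the second form for every $\alpha$, with a stronger conclusion. The same proof gives the first form for all budgets outside a narrow window around $\log N$. We do not prove the first form inside this window, and it cannot be proved there in general: we give a counterexample in which the budget is a large constant multiple of $W$.

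\subsection{Related Work and Background}

Curing with a budget and perfect observations was studied by Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT14,DOT15}, who identified the following quantity as the relevant one.

\begin{definition}
The \textbf{cut} of a set of nodes is the number of edges with exactly one end in the set. The {\sc CutWidth} is the least $W$ for which the nodes have an ordering $v_1,\dots,v_N$ such that every set $\{v_{t+1},\dots,v_N\}$ has cut at most $W$.
\end{definition}

The complete binary tree of height $h$ has $N=2^{h+1}-1$ nodes and $W=h/2+\OO(1)$ \cite{Len}. Logarithms being natural, this gives $W=\Theta(\log N)$, and $W\le 0.73\log N$ for large $N$.

The only earlier argument we know for the impossibility result is that of \cite{HC}. It first treats curing without observations, separating high cuts from low cuts. It then counts the samples produced by an escaping infection and passes to a hypothesis testing problem. We keep its central picture, in which the infection climbs to the root, escapes, and undoes the progress of the strategy. We need neither the blind case, nor the analysis of cuts, nor the testing problem, and we use no result of \cite{HC}.

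Our tools are classical: the graphical representation of Harris \cite{Har}, Gambler's Ruin, and Le Cam's bound on total variation by the Hellinger affinity \cite[Section 2.4]{Tsy}. Counting the paths that keep to a schedule is a standard device in first passage problems on trees; see \cite{Kin}. That a weak signal can hide along one of the many paths of a tree was shown, for a static detection problem, in \cite{ACHZ}. The strategy in our counterexample follows an optimal ordering, as in \cite{DOT14}, and is analyzed by a Peierls argument.

\section{Model and main contributions}

We recall the model of \cite{HC}, in a form suited to coupling, and then state the results.

\subsection{The SI + curing model}

Time advances in steps of length $\tau$. In each step, a \textbf{strategy} chooses rates $r_v\ge0$ with $\sum_v r_v\le r$. Each infected node $v$ is cured with probability $1-e^{-r_v\tau}$. Then each infected node infects each of its neighbors with probability $1-e^{-\tau}$. Initially all nodes are infected. (In \cite{HC} the whole budget must be spent. Allowing less strengthens our lower bound, and our counterexample spends all of it.)

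We realize this process with independent Poisson clocks. Each directed edge has a clock of rate $1$, and carries an \textbf{arrow} in every step in which its clock rings. One more clock, of rate $r$, produces \textbf{shots}. Each shot hits at most one node, namely $v$ with probability $r_v/r$. In each step, the nodes that are hit become healthy, and then arrows from infected nodes infect their heads. The arrows and the times of the shots do not depend on the strategy.

\begin{definition}
A directed path is \textbf{crossed} during a time interval if its successive edges carry arrows in strictly increasing steps of that interval.
\end{definition}

If a path starts at an infected node, and is crossed during an interval in which none of its nodes is hit, then its last node is infected at the end of the interval.

\subsection{Partial Information}

At the end of each step, every node independently raises a \textbf{flag}, with probability $p$ if it is infected and $q\le p$ otherwise. The strategy may use all past flags and private randomness. The case $p=1$, $q=0$ is Complete Information. The \textbf{information rate} is
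\[
\lambda=\frac{\KL}{\tau},\qquad \KL=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]
As in \cite{HC}, we let $\tau\to0$ for each $N$. Thus $N$ is always large, and $\tau$ is small enough in terms of $N$. Durations are rounded down to whole steps.

\subsection{Main contributions}

\begin{theorem}\label{th:main}
Fix $\alpha$, and consider the complete binary tree with $N$ nodes and a budget $r\le(\log N)^\alpha$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $r\le0.9\log N$, with $p$ and $q$ arbitrary;
\item[(b)] $\lambda\le\left(\frac{\log N}{r}\right)^{3/4}(\log\log N)^{-7}$.
\end{enumerate}
Then, for large $N$ and small $\tau$, every strategy has expected curing time at least $\exp(N^{0.09})$.
\end{theorem}

The impossibility result of \cite{HC} follows, outside one window of budgets.

\begin{corollary}\label{cor:HC}
Suppose that $r=\OO(W^\alpha)$ and that, as $\tau\to0$,
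\begin{equation}\label{eq:HC}
\frac{\KL}{\tau}=\OO\left(\frac{\log N\sqrt{\log r}}{r}\right),
\end{equation}
with any implied constants. If $r\le 0.9\log N$ or $r\ge\log N(\log\log N)^{31}$, then the conclusion of Theorem \ref{th:main} holds. In particular, it holds for $r=W^\alpha$ for every $\alpha$, and for $r=\Theta(W^\alpha)$ for every $\alpha\ne1$.
\end{corollary}

\begin{proof}
The first range is case (a), and includes $r=W$. In the second range, \eqref{eq:HC} gives $\lambda\,(r/\log N)^{3/4}=\OO\big((\log\log N)^{1/2-31/4}\big)=o\big((\log\log N)^{-7}\big)$, which is case (b).
\end{proof}

The window cannot be removed altogether. The following is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{th:upper}
There is an absolute constant $\lambda_0$ with the following property. Let $p=1$ and $q=e^{-\lambda_0\tau}$, so that $\KL/\tau=\lambda_0$, and let $r\ge4\lambda_0W$. Then, for large $N$ and small $\tau$, some strategy cures the complete binary tree in expected time at most $N$.
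\end{theorem}

\noindent{\bf Interpreting the results.} For $r=4\lambda_0W$, the right side of \eqref{eq:HC} tends to infinity, while the left side is the constant $\lambda_0$. Hence Theorem \ref{th:upper} contradicts Theorem 1 and Corollary 4 of \cite{HC} as they are stated. On the other hand, for $r=W^\alpha$ with $\alpha>1$, Theorem \ref{th:main} tolerates more information than \eqref{eq:HC} does, by a power of $\log N$. It also improves the bound $e^{\Omega(\log^2N)}$ of \cite{HC} on the curing time.

\section{Proof sketch}

\begin{description}
\item[Step 1 (Sections \ref{sec:spread} and \ref{sec:reduce}):] Call it an Escape when an infected root produces about $r\log N$ infected nodes on one level near the top. These are too many to treat before they fill the subtrees below them. The infection gets $N^{1-o(1)}$ attempts, so an Escape probability of $N^{-0.9-o(1)}$ is enough.

\item[Step 2 (Section \ref{sec:small}):] For small budgets, Gambler's Ruin gives an Escape with probability of order $e^{-r}$, whatever the strategy observes.

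\item[Step 3 (Section \ref{sec:partial}):] For large budgets, we count the downward paths that are crossed at two levels per unit of time. Their expected number grows, because $4(1-2/e)>1$. During $w$ units of time, such a path chooses among $4^w$ routes, but its choice influences only about $e^w$ nodes. Since $e<4$, we can take $w$ so that the routes are too many to guard and the influence is too small to notice.
\end{description}

Throughout, $\ell=\log\log N$. Implied constants and $o(1)$ terms are uniform over strategies and initial states. A larger budget only helps the strategy, so in case (a) we raise $r$ to the element of $\mathbb Z+\frac12$ in $[0.9\log N,\,0.9\log N+1)$. In case (b) we may assume $r>0.9\log N$. In both cases $\log r=\OO(\ell)$.

\section{Proof for Complete Information}

Nothing in this section depends on $p$ and $q$. Given the past, the continuation of a strategy is again a strategy. Hence a bound valid for all strategies and initial states may be applied at any stopping time.

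\subsection{Most subtrees are left alone}\label{sec:spread}

Let $K=\lceil64rh\rceil$.

\begin{lemma}\label{lem:spread}
Suppose that $k\ge K$ disjoint subtrees each contain an infected node. Then at least $k/2$ of them have the following property: each of their nodes has probability at least $1/4$ of being infected $8h$ time units later.
\end{lemma}

\begin{proof}
The expected number of shots is at most $8rh\le k/8$. So at least $k/2$ of the subtrees are hit with probability at most $1/4$. In such a subtree, the path from an infected node to any given node has at most $2h$ edges. Its expected crossing time is at most $2h\tau/(1-e^{-\tau})\le 3h$, so it is crossed in time with probability at least $1/2$.
\end{proof}

\subsection{Escapes make curing slow}\label{sec:reduce}

\begin{definition}
An \textbf{Escape} to depth $D$ occurs if, within time $h$, some level of depth at most $D$ has $50K$ nodes infected at once. The \textbf{escape condition} is that there is $D=\OO(\ell)$ such that, for every strategy and every initial state with an infected root, an Escape to depth $D$ has probability at least $N^{-0.9-o(1)}$.
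\end{definition}

\begin{proposition}\label{prop:reduce}
Under the escape condition, every strategy has expected curing time at least $\exp(N^{0.09})$.
\end{proposition}

\begin{proof}
Let $M$ be the size of a subtree rooted at depth $D$, and let $n=2KM=N^{1-o(1)}$. Write $I$ for the number of infected nodes. From any state with $I\ge n$, consider four successive stages.
\begin{enumerate}
\item Fewer than $2^D\le KM$ nodes lie above depth $D$, so at least $K$ subtrees rooted at depth $D$ contain an infected node. By Lemma \ref{lem:spread}, after time $8h$ some node of depth $D$ is infected with probability at least $1/4$.
\item Divide the next $1/r$ time units into $D$ equal slots. The root becomes infected if there is no shot and, for each $i$, the $i$th edge on the way up carries an arrow in slot $i$. This has probability at least $e^{-1}(2rD)^{-D}=N^{-o(1)}$.
\item An Escape follows with probability at least $N^{-0.9-o(1)}$.
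\item Apply Lemma \ref{lem:spread} to the subtrees below the $50K$ infected nodes. After time $8h$ we have $\E[I]\ge25KM/4\ge3n$. Since $I\le N$, it follows that $N\ge 3n$, and that $I\ge2n$ with probability at least $n/N=N^{-o(1)}$.
\end{enumerate}
Thus, from any state with $I\ge n$, we reach $I\ge2n$ within time $18h$ with probability at least $\gamma=N^{-0.9-o(1)}$.

Divide time into epochs of length $n/(4r)$. Call an epoch \emph{bad} if it contains at least $n/2$ shots, or if $n\le I<2n$ throughout it. By the Chernoff bound for a Poisson variable and the previous paragraph, each epoch is bad with probability at most
\[
\delta=e^{-n/12}+(1-\gamma)^{\lfloor n/(80rh)\rfloor}\le\exp\big(-N^{0.1-o(1)}\big).
\]
To be cured, the process must pass from $I\ge2n$ to $I<n$ while staying in $[n,2n)$ in between. This passage takes more than $n$ shots. Either a whole epoch lies strictly inside it, or it is covered by two epochs. In both cases one of these epochs is bad. With probability at least $1/2$, none of the first $\lfloor1/(2\delta)\rfloor$ epochs is bad, and the result follows.
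\end{proof}

\subsection{A small budget cannot prevent an Escape}\label{sec:small}

\begin{proposition}\label{prop:small}
The escape condition holds in case (a).
\end{proposition}

\begin{proof}
We follow a set $U$ of nodes, initially the root alone. For convenience, continue the tree below its leaves with fictitious nodes and clocks. When $|U|=k$, the nodes of $U$ have $2k$ children, so we can select $k$ edges from $U$ to children outside $U$. When a selected clock rings, add the head of its edge to $U$. At each shot, remove one node from $U$, choosing the node hit if it is in $U$.

Under any strategy, $|U|$ is then a birth and death chain with rates $k$ and $r$. Given the trajectory of this chain and the past, each birth uses a uniformly random selected edge. The real nodes of $U$ are infected at the end of each step, as long as no step contains two jumps. We stop at the end of the step in which $|U|$ reaches $0$ or $L=h^3$, so the probability of two jumps in one step tends to $0$ with $\tau$. By Gambler's Ruin, the chain \emph{succeeds}, that is, reaches $L$ before $0$, with probability
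\[
\Big(\sum_{k=0}^{L-1}\frac{r^k}{k!}\Big)^{-1}\ge e^{-r}.
\]

It remains to control time and depth. Let $\sigma$ be the sum of $1/k$ over all jumps, where $k$ is the size before the jump. The chain drifts away from $r$ on both sides. By comparison with a walk of constant bias, it leaves $k$ for good with probability at least $|k-r|/(k+r)$ at each visit. Once $k$ is reached, the number of visits to $k$ is geometric and independent of the final outcome. Since $|k-r|\ge1/2$,
\[
\E[\sigma\mid\text{success}]\le\sum_{k=1}^{L-1}\frac{k+r}{k\,|k-r|}\le\sum_{k=1}^{L-1}\Big(\frac1k+\frac2{|k-r|}\Big)=\OO(\ell).
\]
So with probability at least $e^{-r}/2$, the chain succeeds with $\sigma=\OO(\ell)$.

Condition on such a sequence of sizes. The expected duration is at most $\sigma$. A birth at size $k$ increases $\Phi=\sum_{v\in U}2^{\mathrm{depth}(v)}$ by at most $4\Phi/k$ in expectation, so the final $\Phi$ has mean at most $e^{4\sigma}$. With probability at least $1/2$, the duration is at most $4\sigma$ and $\Phi\le4e^{4\sigma}$. Then all of $U$ lies within depth $D=\OO(\ell)$, and some level contains $L/(D+1)\ge50K$ of its nodes. Hence an Escape has probability at least $e^{-r}/5=N^{-0.9-o(1)}$.
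\end{proof}

Propositions \ref{prop:reduce} and \ref{prop:small} prove Theorem \ref{th:main} in case (a).

\section{Proof for Partial Information}\label{sec:partial}

\subsection{A few arrows go unnoticed}

Fix an initial state, a strategy, and two configurations $\omega,\omega'$ of arrows. A node becomes \textbf{affected}, and stays so, when it receives an arrow that is present in only one configuration, or an arrow from a node affected in an earlier step. Let $\mathrm{vol}(t)$ be $\tau$ times the sum, over the steps up to time $t$, of the number of affected nodes.

\begin{lemma}\label{lem:hide}
If an event $B$ depends only on which nodes are hit in each step up to time $t$, then
\[
|\p(B\mid\omega)-\p(B\mid\omega')|\le\sqrt{\lambda\,\mathrm{vol}(t)}.
\]
\end{lemma}

\begin{proof}
The affinity of two laws $P,P'$ is $\rho=\sum_z\sqrt{P(z)P'(z)}$. By Cauchy--Schwarz, their total variation distance is at most $\sqrt{1-\rho^2}$. By Jensen's inequality, Bernoulli laws of parameters $p$ and $q$ have affinity at least $e^{-\KL/2}=e^{-\lambda\tau/2}$.

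Fix the private randomness of the strategy, and consider the record of all hits and flags. Given the record so far, the next hits have the same law under $\omega$ and $\omega'$. Given the hits, the two infected sets differ only at affected nodes, by induction on the steps. So the next flags have affinity at least $e^{-k\lambda\tau/2}$, where $k$ is the current number of affected nodes. This number does not depend on the record. Summing out the steps from last to first, the two laws of the record have affinity at least $e^{-\lambda\,\mathrm{vol}(t)/2}$. We conclude using $1-e^{-x}\le x$.
\end{proof}

\subsection{Most fast paths are never hit}

\begin{proposition}\label{prop:large}
The escape condition holds in case (b).
\end{proposition}

\begin{proof}
Let $m=2^a$ be the largest power of two not exceeding $h/\ell^3$. Let $w$ and $J$ be the least integers with
\[
m4^w\ge r\ell^2,\qquad 1.04^J\ge200K,
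\]
and put $d=a+2w$ and $D=d+2J$. The integers $w,J,d,D$ are positive and $\OO(\ell)$. Since $e<4^{3/4}$ and $4^w=\OO(\ell^5r/\log N)$, hypothesis (b) gives
\begin{equation}\label{eq:small}
\lambda e^w=\OO(\ell^{-13/4}).
\end{equation}
Start the process at time $-\eta$, where $\eta=r^{-2}$. Period $0$ is $[-\eta,0]$, and period $j\ge1$ is $[j-1,j]$.

\medskip\noindent\emph{Planting seeds.}
Below each of the $m$ nodes of depth $a$, choose independently a uniform node of depth $d$, called a seed. Divide period $0$ into $d$ equal slots. Given the seeds, condition the $i$th edge of each path from the root to a seed to carry an arrow in slot $i$, for every $i$. Call the resulting law $\Q$. We have imposed at most $md$ independent conditions, each of probability at least $r^{-3}$. Since $md\log r=\OO(h/\ell)$, every event $F$ of the process satisfies
\begin{equation}\label{eq:plant}
\p(F)\ge r^{-3md}\,\Q(F)=N^{-o(1)}\,\Q(F).
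\end{equation}

\noindent\emph{Fast paths.}
Fix a node $x$ of depth $D$, and let $x_j$ be its ancestor of depth $d+2j$, so that $x_J=x$. Let $A_0$ be the event that $x_0$ is a seed, and $B_0$ the event that there is a shot in period $0$. For $1\le j\le J$, consider the two-edge path from $x_{j-1}$ to $x_j$, and define
\[
A_j=\{\text{it is crossed in period }j\},\qquad B_j=\{\text{one of its nodes is hit in period }j\}.
\]
Under $\Q$, if all the $A_j$ occur and no $B_j$ does, then $x$ is infected at time $J$.

The $A_j$ are independent, and $\Q(A_0)=4^{-w}$. For $j\ge1$, the probability $\beta=\Q(A_j)$ tends to $1-2/e$ as $\tau\to0$, so $\beta\ge0.26$. Write $\Q_i=\Q(\,\cdot\mid A_0\cap\dots\cap A_i)$, with $\Q_i=\Q$ for $i<0$. We claim that for $1\le j\le J$,
\begin{equation}\label{eq:key}
\Q_J(B_j)=\Q_j(B_j)\le\Q_{j-w}(B_j)+o(1/\ell)\le4^j\,\Q(B_j)+o(1/\ell).
\end{equation}
The equality holds because later arrows are independent of the past. The last inequality holds because $\Q_{j-w}$ conditions on an event of probability at least $4^{-j}$.

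\medskip\noindent\emph{Forgetting the last $w$ periods.}
To prove the middle inequality, draw the seeds and the arrows $\omega$ from $\Q_{j-w}$, and let $t_0=\max(0,j-w)$. We obtain $\omega'$ with law $\Q_j$ as follows. For $t_0<i\le j$, redraw the arrows of period $i$ on the two edges from $x_{i-1}$ to $x_i$, conditioned on $A_i$. If $j<w$, also move to $x_0$ the seed that has the same ancestor at depth $a$, and redraw accordingly the arrows of period $0$ on the last $2w$ edges leading to the old seed and to the new one. Let $H$ be the set of heads of the redrawn edges, so $|H|\le6w$.

No edge from $H$ to its complement is conditioned in period $0$ when $j<w$, and nothing is affected before $t_0$ when $j\ge w$. So, except with probability $3|H|\eta$, all nodes affected by time $t_0$ lie in $H$. In that case, every node affected later lies in $H$, or ends a path from $H$ that is crossed in $\omega$ after $t_0$. These arrows of $\omega$ are unconditioned and independent of $H$. If $\Pi$ is Poisson of mean $t$, the expected number of nodes they reach from one node in time $t$ is at most
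\[
1+\sum_{i\ge1}3\cdot2^{i-1}\,\p(\Pi\ge i)=3\,\E[2^{\Pi}]-2\le3e^t.
\]
Since $j-t_0\le w$, the expectation of $\mathrm{vol}(j)$ outside the exceptional event is $\OO(we^w)$. By Lemma \ref{lem:hide}, Jensen's inequality and \eqref{eq:small},
\[
|\Q_j(B_j)-\Q_{j-w}(B_j)|=\OO\big(w\eta+\sqrt{\lambda we^w}\big)=\OO(\ell^{-9/8}).
\]
This proves \eqref{eq:key}.

\medskip\noindent\emph{Averaging over $x$.}
A shot in period $j$ can cause $B_j$ only if it hits a node of depth at least $d+2j-2$ on the path from the root to $x$. It therefore does so for at most a fraction $4^{1-j}2^{-d}$ of the nodes $x$. The expected number of shots in a period is at most $r$. So the average of $4^j\Q(B_j)$ over $x$ is at most $4r/2^d\le4/\ell^2$. Also $\Q_J(B_0)\le r\eta=1/r$. By \eqref{eq:key}, and since $J=\OO(\ell)$, the average of $\Q_J(B_0\cup\dots\cup B_J)$ over $x$ is $o(1)$.

Hence the number $Z$ of infected nodes of depth $D$ at time $J$ satisfies
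\[
\E_\Q[Z]\ge\tfrac12\,2^D4^{-w}\beta^J=\tfrac12\,m(4\beta)^J\ge100K.
\]
Since $Z\le2^D$, we get $\Q(Z\ge50K)\ge2^{-D}=N^{-o(1)}$. By \eqref{eq:plant}, an Escape has probability at least $N^{-o(1)}$.
\end{proof}

Propositions \ref{prop:reduce} and \ref{prop:large} prove Theorem \ref{th:main} in case (b).

\section{Conclusion}

For large polylogarithmic budgets, the cost of uncertainty on the binary tree comes from one comparison: the routes open to a fast infection multiply more quickly than the nodes that could reveal it. For budgets proportional to the {\sc CutWidth}, the constant matters. A budget of $W$ fails even with Complete Information, while a large multiple of $W$ succeeds with a suitable test of constant information rate. We have not located the transition inside the window of Corollary \ref{cor:HC}. Nor have we determined whether Theorem \ref{th:upper} extends to tests with a constant probability of false negatives.

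\appendix
\section{A policy for a large multiple of the CutWidth}\label{app:upper}

We prove Theorem \ref{th:upper}. This appendix is not used in the proof of the lower bound. Choose a small constant $s>0$, and then a large constant $\lambda_0$, so that
\[
\epsilon=9s+2e^{-\lambda_0s}\qquad\text{satisfies}\qquad\theta=121\sqrt\epsilon<1/100.
\]
The strict inequality survives the rounding of $s$ to whole steps. Let $k_0=W+h+4$. For large $N$ we have $r\ge4\lambda_0W\ge\lambda_0k_0$.

\subsection{Description of the policy}

Order the nodes so that each set $R_t=\{v_{t+1},\dots,v_N\}$ has cut at most $W$. The policy maintains a set of suspects $S_t\supseteq R_t$, where $S_0$ contains all nodes. A \textbf{pass} consists of rounds $t=1,\dots,N$, each with two phases of duration $s$.
\begin{itemize}
\item \emph{Treatment.} Divide the budget equally among the nodes of $S_{t-1}\setminus R_t$. This set contains $v_t$.
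\item \emph{Test.} Put the budget on $v_N$. A node is \textbf{positive} if it raises a flag in every step of this phase. Let $S_t$ consist of $R_t$ and of those connected components of the set of positive nodes that meet, or are adjacent to, $S_{t-1}$.
\end{itemize}
The test of round $N$ is not actually run. In the analysis, we imagine it run with no budget. Passes are repeated forever.

\subsection{Properties of the policy}

\begin{lemma}\label{lem:sound}
From any initial state, every node infected at the start of test $t$ belongs to $S_t$.
\end{lemma}

\begin{proof}
We use induction on $t$, regarding the start of the pass as the start of an empty test $0$. Let $v\notin R_t$ be infected at the start of test $t$. It gets no budget during this test, so it is positive, since $p=1$. If $v\in S_{t-1}$, we are done. Otherwise, trace its chain of infections backwards to the start of test $t-1$. By induction the chain meets $S_{t-1}$, and we stop the first time it does. The nodes met before that get no budget from the start of test $t-1$ to the end of test $t$. So they stay infected and are positive, and they connect $v$ to $S_{t-1}$.
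\end{proof}

For each node $v$ and each step, draw in advance the flag that $v$ would raise if healthy. Draw also a uniform variable, and let $v$ be hit if this variable is at most $1-e^{-r_v\tau}$. A \textbf{site} is a pair $(v,t)$ of a node and a round. It is \textbf{faulty} if one of the following holds:
\begin{itemize}
\item an arrow enters $v$ during test $t-1$ or round $t$;
\item $v$ would be positive in test $t$ even if it were healthy throughout;
\item a curing rate of $\lambda_0$ would not hit $v$ during treatment $t$.
\end{itemize}
A site is faulty with probability at most $\epsilon$, and sites whose rounds have the same parity are independent. So any $k$ given sites are all faulty with probability at most $\epsilon^{k/2}$.

Two sites are adjacent if their nodes are equal or neighbors, and their rounds differ by at most $1$. Degrees are at most $11$. A connected set of $k$ sites can be traversed by a walk of at most $2k$ steps, so at most $121^k$ such sets contain a given site.

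Call $(v,u)$ \textbf{active} if $v\in S_u\setminus R_u$. Call it an \textbf{entry} if $v\notin R_u$ and $v$ is in, or adjacent to, $R_{u-1}$. Entries are deterministic, and their number in round $u$ is at most one more than the cut of $R_{u-1}$. Round $u$ \textbf{overflows} if it has at least $k_0$ active sites.

\begin{lemma}\label{lem:faults}
Suppose that no round before $t$ overflows. Then all active sites of rounds up to $t$ are faulty, and each connected component of these sites contains an entry.
\end{lemma}

\begin{proof}
Suppose that $(v,u)$ is active but not faulty, with $u\le t$. Since $v$ is positive, it is infected at some step of test $u$. No arrow has entered $v$ since the start of test $u-1$, so $v$ was infected then, and $v\in S_{u-1}$ by Lemma \ref{lem:sound}. At most $k_0$ nodes share the budget in treatment $u$, so $v$ gets rate at least $\lambda_0$. It is therefore cured and is not reinfected, a contradiction.

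Next, take a site $(v,u)$ whose round is earliest in its component. Walk from $v$ through positive nodes until the walk first steps on a node $y\in S_{u-1}$. Let $z$ be the node before $y$, or $z=v$ if $y=v$. Then $(z,u)$ lies in the component. By the choice of $u$, the site $(y,u-1)$ is not active. So $y\in R_{u-1}$, and $(z,u)$ is an entry.
\end{proof}

\subsection{Analysis}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Suppose that $t$ is the first round to overflow. The components of Lemma \ref{lem:faults} that meet round $t$ are disjoint connected sets of faulty sites, of total size at least $k_0$. Each contains an entry. If this entry is in round $t-j$, the component has more than $j$ sites. We take a union bound over all such families, multiplying the term of a family of total size $k$ by $2^{k-k_0}\ge1$. Since each round has at most $W+1$ entries, the probability is at most
\[
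2^{-k_0}\prod_{j\ge0}\Big(1+\sum_{k>j}(2\theta)^k\Big)^{W+1}\le2^{W+1-k_0}\le\frac1{4N}.
\]
So the probability that some round overflows is at most $1/4$.

Suppose now that no round overflows, but $S_N\ne\emptyset$. Then some component meets round $N$. Since $|R_{N-j-1}|=j+1$, round $N-j$ has at most $4(j+1)$ entries. So this case has probability at most
\[
\sum_{j\ge0}4(j+1)\sum_{k>j}\theta^k=\frac{4\theta}{(1-\theta)^3}<0.05.
\]
With probability at least $0.7$, we therefore have $S_N=\emptyset$, and the tree is cured by Lemma \ref{lem:sound}. This holds from any initial state, and a pass lasts at most $2sN$. The expected curing time is at most $2sN/0.7\le N$.
\end{proof}

The exact value $p=1$ is not essential. With $p=1-\tau^2$, the information rate is at most $\lambda_0$, and the probability that an infected node ever misses a flag during a pass tends to $0$ with $\tau$.

The example also points to a step of \cite{HC} that fails. The factor $\sqrt{\log r}$ in \eqref{eq:HC} comes from their Lemma 9, in which searching among $r$ candidates with error probability $\xi$ multiplies the required $\log(1/\xi)/\KL$ samples by $\sqrt{\log r}$. For the flags used here, a healthy node raises $k$ flags in a row with probability $e^{-k\KL}$. Hence $(\log r+\log(1/\xi))/\KL$ samples per candidate suffice, and the cost of the search is only additive.

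\end{document}
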